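# A short proof of the Newton estimate for barrier and penalty path-following

Claude

*Autonomous unpublished manuscript*

**Abstract**

Al-Mutairi, Grossmann and Tuan showed for a class of barrier and penalty methods that, for small values of the parameter $s$, Newton's method converges quadratically within a distance proportional to $s$ from the path of minimizers. Hence one Newton step per parameter value suffices to follow the path. Their setting is a strongly convex objective with locally Lipschitz Hessian, strictly feasible linear constraints, linearly independent active gradients and strict complementarity. We give a short, self-contained proof in the same setting. The Newton step is the primal part of a Newton step for a system which is regular at $s=0$ and in which every term nonlinear in the multipliers carries the factor $s$. The implicit function theorem then gives the path, and Taylor's formula gives the estimate.

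**AMS Subject Classifications:** 49M15, 65K10, 65H10, 90C25

**Key words:** barrier methods, penalty methods, Newton's method, radius of convergence, path-following

## 1 Introduction

The Hessians of barrier and penalty functions become ill-conditioned as the parameter $s$ tends to zero. A routine analysis therefore guarantees fast convergence of Newton's method only within a distance of order $s^2$ from the minimizer (cf. [9]). The minimizer itself moves by an amount of order $s$ when $s$ is reduced by a fixed factor, so this radius is too small for path-following.

For logarithmic barriers the difficulty can be handled by self-concordance (Nesterov/Nemirovskii [7]). Wright [9] treats nonlinear programs by splitting the space along the active gradients, and obtains radii of order $s^\sigma$ for every $\sigma\in(1,2]$. Villalobos/Tapia/Zhang [8] compare the radii for the primal and the primal-dual equations of the logarithmic barrier method.

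Al-Mutairi/Grossmann/Tuan [1] obtain a radius of order $s$ for a whole class of barriers and penalties, under linear constraints. They first prove convergence of the primal and dual paths and bound their derivatives by block elimination. They then estimate a family of ill-conditioned linear systems by a generalized eigenvector expansion, and apply this to a threefold splitting of the Newton equation. The approach is continued in Grossmann [5] and, for nonlinear constraints, in Grossmann/Zadlo [6]. The full texts of [5] and [6] were not available to us, so detailed comparisons are made with [1].

The purpose of this note is to prove the Newton estimate of [1], together with its theorems on the path and on path-following, without any of these intermediate steps. No ill-conditioned system is estimated. We use only the regularity of the Karush-Kuhn-Tucker (KKT) matrix at the solution, the implicit function theorem and Taylor's formula. Theorems 1–3 are numbered as in [1]. One inequality in the path-following theorem of [1] is false for penalty methods and is corrected here (Remark 4).

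Two ingredients are known. Describing the path by a perturbed KKT system goes back to Fiacco/McCormick [2], and the form of the active equations in (2.3) below is that of [1, (2.28)]. It is also well known that a barrier or penalty Newton direction can be computed from a well-conditioned augmented system (Gould [4]; see also Forsgren/Gill/Wright [3]). Here the inactive constraints are built smoothly into that system, and the radius of convergence is read off from its Taylor remainder.

Let $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be convex and twice continuously differentiable, with $\nabla^2f\succeq\mu I$ for some $\mu>0$. We consider

$$f(x)\to\min\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,m,\tag{1.1}$$

and suppose that $G^0:=\{x: g_i(x)<0,\ i=1,\dots,m\}$ is nonempty. The unique solution $x^*$ has a multiplier $y^*\ge0$ with

$$\nabla f(x^*)+\sum_{i\in I_0}y_i^*\nabla g_i(x^*)=0,\qquad y_i^*=0\quad(i\notin I_0),\tag{1.2}$$

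where $I_0:=\{i:g_i(x^*)=0\}$. The regularity condition of [1] is

**(R)** the gradients $\nabla g_i(x^*)$, $i\in I_0$, are linearly independent, and $y_i^*>0$ for all $i\in I_0$.

Throughout, $\|\cdot\|$ is the Euclidean norm.

## 2 A regular system for the barrier-penalty path

A method of the class in [1] is generated by a function $\psi:\mathbb R\to\mathbb R\cup\{+\infty\}$, $\psi\not\equiv0$. Of the assumptions made there we use the following.

1. Either $\operatorname{dom}\psi=\mathbb R$ (penalty case), or $\operatorname{dom}\psi=(-\infty,0)$ and $\psi(r)\to+\infty$ as $r\to0-$ (barrier case).
2. On its domain $\psi$ is convex and continuously differentiable with $\psi'\ge0$, and $\psi(r)\to0$ as $r\to-\infty$.
3. $\psi'$ is locally Lipschitz continuous, and for each $r<0$ there is $L(r)$ such that
$$|\psi'(r_1)-\psi'(r_2)|\le L(r)\,|1/r_1-1/r_2|,\qquad r_1,r_2\le r.\tag{2.1}$$
4. The limit $\kappa:=\lim_{r\to-\infty}r^2\psi'(r)$ exists and is finite.

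Examples are the logarithmic barrier $\psi(r)=|r|^{-1}$, the power barriers $|r|^{-p-1}$ with $p>0$, and the penalties $e^r$ and $\max\{0,r\}^{p-1}$ with $p\ge3$.

Let $\partial_t\varphi(t,s)=\psi(t/s)$ for $s>0$. The auxiliary problem is to minimize

$$F_s(x):=f(x)+\sum_{i=1}^m\varphi(g_i(x),s)$$

over the open convex set $B$, where $B=\mathbb R^n$ in the penalty case and $B=G^0$ in the barrier case. With

$$u_i(x,s):=\psi\big(g_i(x)/s\big)\ge0,\qquad v_i(x,s):=s^{-1}\psi'\big(g_i(x)/s\big)\ge0$$

we have

$$\nabla F_s=\nabla f+\sum_{i=1}^m u_i\nabla g_i,\qquad \nabla^2F_s=\nabla^2f+\sum_{i=1}^m\big(u_i\nabla^2g_i+v_i\nabla g_i\nabla g_i^T\big)\succeq\mu I.\tag{2.2}$$

Thus a stationary point of $F_s$ in $B$ is its unique minimizer. We denote it by $x(s)$ and put $y_i(s):=u_i(x(s),s)$. Its existence for small $s$ is part of Theorem 1.

We need two properties of $\psi$, one for the active and one for the inactive constraints.

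**a)** *$\psi$ maps $\{r:0<\psi(r)<\infty\}$ bijectively onto $(0,\infty)$. The inverse $\chi$ has a positive, locally Lipschitz continuous derivative.*

If $\psi(r)>0$, then $\psi'(r)>0$, for otherwise $r$ would minimize the convex function $\psi$, whose infimum is $0$. Moreover $\psi$ is unbounded above on its domain, by assumption 1 in the barrier case and by convexity in the penalty case. So $\chi$ exists and $\chi'=1/(\psi'\circ\chi)$.

**b)** *There is $\eta\in C^1(\mathbb R)$ with $\eta(0)=0$ and $\psi(t/s)=\eta(s/t)$ for $t<0<s$.*

Put $\eta(\sigma):=\psi(1/\sigma)$ for $\sigma<0$ and $\eta(\sigma):=-\kappa\sigma$ for $\sigma\ge0$. As $\sigma\to0-$, we have $\eta(\sigma)\to0$ and $\eta'(\sigma)=-\sigma^{-2}\psi'(1/\sigma)\to-\kappa$.

Let $\Omega:=\{x:g_i(x)<0,\ i\notin I_0\}$. For $x\in\Omega$, $w\in(0,\infty)^{I_0}$ and $s\in\mathbb R$ define

$$\Phi(x,w,s):=\begin{pmatrix}h(x,s)+\sum_{i\in I_0}w_i\nabla g_i(x)\\[1mm] \big(g_i(x)-s\chi(w_i)\big)_{i\in I_0}\end{pmatrix},\qquad h(x,s):=\nabla f(x)+\sum_{i\notin I_0}\eta\Big(\frac{s}{g_i(x)}\Big)\nabla g_i(x).\tag{2.3}$$

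By a) and b), $\Phi$ is continuously differentiable, also at $s=0$. We write $\Phi'$ for its Jacobian with respect to $(x,w)$, and $u^0:=(u_i)_{i\in I_0}$.

For $s>0$, the second block of $\Phi$ vanishes exactly when $x\in B$ and $w=u^0(x,s)$. The first block is then $\nabla F_s(x)$. Hence

$$\Phi\big(x,u^0(x,s),s\big)=\begin{pmatrix}\nabla F_s(x)\\0\end{pmatrix}\qquad\text{whenever } s>0,\ x\in\Omega\cap B,\ u^0(x,s)>0.\tag{2.4}$$

**Theorem 1** *Let (R) hold. There is $\bar s>0$ such that $x(s)$ exists for $0<s\le\bar s$. The paths $x(\cdot)$ and $y(\cdot)$, extended by $x(0):=x^*$ and $y(0):=y^*$, are continuously differentiable on $[0,\bar s]$.*

**Proof:** Put $w^*:=(y_i^*)_{i\in I_0}>0$. Since $h(x,0)=\nabla f(x)$, we have $\Phi(x^*,w^*,0)=0$ by (1.2), and

$$\Phi'(x^*,w^*,0)=\begin{pmatrix}H&N\\N^T&0\end{pmatrix},\qquad H:=\nabla^2f(x^*)+\sum_{i\in I_0}y_i^*\nabla^2g_i(x^*),\tag{2.5}$$

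where $N$ has the columns $\nabla g_i(x^*)$, $i\in I_0$. This matrix is regular: $Hp+Nq=0$ and $N^Tp=0$ give $p^THp=0$, so $p=0$, and then $q=0$ by (R).

The implicit function theorem yields a $C^1$ curve $(x(s),w(s))$ through $(x^*,w^*)$, defined near $s=0$, on which $\Phi$ vanishes. For $s>0$ this means $x(s)\in B$, $w(s)=u^0(x(s),s)$ and $\nabla F_s(x(s))=0$. So $x(s)$ is the minimizer of $F_s$. Finally, for $s\ge0$ we have $y_i(s)=w_i(s)$ if $i\in I_0$, and $y_i(s)=\eta\big(s/g_i(x(s))\big)$ otherwise. These functions are $C^1$ as well. ■

**Corollary 1** *Under (R) there is $c_L>0$ such that*

$$\|x(s)-x(t)\|\le c_L|s-t|,\qquad\|y(s)-y(t)\|\le c_L|s-t|,\qquad s,t\in[0,\bar s].$$

## 3 The radius of convergence of Newton's method

From now on the constraints are linear, $g_i(x)=a_i^Tx-b_i$. For $x\in B$ and $s>0$ the Newton iterate $\tilde x$ is defined by

$$\nabla F_s(x)+\nabla^2F_s(x)(\tilde x-x)=0.\tag{3.1}$$

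In [1] errors are measured in an energy norm $\|d\|_C:=(d^TCd)^{1/2}$. We consider the two matrices

$$C_0:=\nabla^2f(x)+\sum_{i\in I_0}v_i(x,s)a_ia_i^T,\qquad C_1:=\nabla^2f(x)+\sum_{i\notin I_0}v_i(x,s)a_ia_i^T,$$

wherever they are defined. Both are included because formula (3.17) of [1] reads as $C_0$, while the norm equivalences (3.27) and (4.4) used there are properties of $C_1$.

**Theorem 2** *Let the constraints be linear, let (R) hold, and let $\nabla^2f$ be Lipschitz continuous near $x^*$. For all $s>0$ and $x\in B$, equation (3.1) has a unique solution. There are $\bar s,c_\rho,c_\delta>0$ such that for all $s\in(0,\bar s]$ and $x\in\mathbb R^n$*

$$\|x-x(s)\|\le c_\rho s\quad\Longrightarrow\quad x,\tilde x\in B,\quad\|\tilde x-x(s)\|\le c_\delta s^{-1}\|x-x(s)\|^2.\tag{3.2}$$

*With suitable constants, (3.2) also holds in each of the norms $\|\cdot\|_{C_0}$ and $\|\cdot\|_{C_1}$.*

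**Proof:** Unique solvability follows from (2.2).

Since (2.5) is regular, we can choose a closed ball $X\subset\Omega$ around $x^*$, a compact box $W=\prod_{i\in I_0} W_i\subset(0,\infty)^{I_0}$ around $w^*$, and $\bar s>0$ such that $(\Phi')^{-1}$ exists and is bounded on $X\times W\times[0,\bar s]$. We also require that $\nabla^2f$ be Lipschitz continuous on $X$ and that Theorem 1 apply. Let $e:=x-x(s)$ with $\|e\|\le c_\rho s$. The letter $c$ denotes constants independent of $x$ and $s$.

*The multipliers at $x$.* For $i\in I_0$,

$$g_i(x(s))/s=\chi(w_i(s)),\qquad g_i(x)/s=\chi(w_i(s))+a_i^Te/s.$$

If $\bar s$ and $c_\rho$ are small, both numbers lie in the compact interval $\chi(W_i)$, which is a neighborhood of $\chi(w_i^*)$. Also $x,x(s)\in X$. Therefore $x\in B$, and both $w:=u^0(x,s)$ and $w(s)$ lie in $W$. Since $\psi$ is Lipschitz continuous on $\chi(W_i)$,

$$|w_i-w_i(s)|\le c\,s^{-1}|a_i^Te|,\qquad i\in I_0.\tag{3.3}$$

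*The step (3.1) is part of a Newton step for $\Phi$.* Put

$$z:=(x,w),\qquad z(s):=(x(s),w(s)),\qquad\tilde z:=\big(\tilde x,\ w+\partial_xu^0(x,s)(\tilde x-x)\big).$$

The identity (2.4) holds in a neighborhood of $x$. Differentiating it in the direction $\tilde x-x$ and using (3.1) gives

$$\Phi'(z,s)(\tilde z-z)=\begin{pmatrix}\nabla^2F_s(x)(\tilde x-x)\\0\end{pmatrix}=-\Phi(z,s).$$

Because $\Phi(z(s),s)=0$, it follows that

$$\Phi'(z,s)\big(\tilde z-z(s)\big)=\Phi(z(s),s)-\Phi(z,s)-\Phi'(z,s)\big(z(s)-z\big).\tag{3.4}$$

*The remainder.* The right-hand side of (3.4) is a Taylor remainder, and the only terms of $\Phi$ that are not affine in $(x,w)$ are $h(x,s)$ and $s\chi(w_i)$.

The Jacobian $\partial_xh=C_1$ is Lipschitz continuous on $X$, uniformly in $s$. Indeed, there is $\delta>0$ with $g_i\le-\delta$ on $X$ for all $i\notin I_0$, and (2.1) gives

$$|v_i(\xi,s)-v_i(\xi',s)|\le L(-\delta/\bar s)\,\Big|\frac1{g_i(\xi)}-\frac1{g_i(\xi')}\Big|\le c\|\xi-\xi'\|,\qquad\xi,\xi'\in X.$$

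By a), $\chi'$ is Lipschitz continuous on each $W_i$. So the remainder has norm at most $c\big(\|e\|^2+s\|w-w(s)\|^2\big)$. Since $(\Phi')^{-1}$ is bounded, (3.3) and (3.4) yield

$$\|\tilde x-x(s)\|\le c\Big(\|e\|^2+s^{-1}\sum_{i\in I_0}(a_i^Te)^2\Big)\le c_\delta s^{-1}\|e\|^2.\tag{3.5}$$

Decrease $c_\rho$ so that $c_\rho c_\delta\le1$. Then $\|\tilde x-x(s)\|\le c_\rho s$, and the first part of the proof, applied to $\tilde x$, shows $\tilde x\in B$. This proves (3.2).

*The energy norms.* Both norms are at least $\sqrt\mu\,\|\cdot\|$. Thus $\|e\|_C\le\sqrt\mu\,c_\rho s$ implies $\|e\|\le c_\rho s$, and everything above applies.

The matrix $C_1=\partial_xh$ is bounded on $X\times[0,\bar s]$ by continuity. So its norm is uniformly equivalent to $\|\cdot\|$, and (3.2) carries over.

For $i\in I_0$ the numbers $s\,v_i(x,s)=\psi'(\chi(w_i))$ lie between two positive constants. Hence $\|\cdot\|_{C_0}\le cs^{-1/2}\|\cdot\|$, and the bracket in (3.5) is at most $c\|e\|_{C_0}^2$. This gives $\|\tilde x-x(s)\|_{C_0}\le cs^{-1/2}\|e\|_{C_0}^2$, which is stronger than required. ■

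**Remark 1** In [1], condition (R) and the Lipschitz continuity of $\nabla^2f$ are not repeated in the statement of Theorem 2, but its proof invokes them. None of these hypotheses can be omitted. Take $\psi(r)=\max\{0,r\}^2$.

- *Strict complementarity.* For $f(x)=x^2/2$ and $g_1(x)=x$ we have $x(s)=0$. The point $x=s^2$ gives $\tilde x=s^2/3$, whereas (3.2) would require $O(s^3)$.
- *Linear independence.* Let $f(x)=\frac12\|x-(2,0,0)^T\|^2$, $b=0$, $a_{1,2}=(1,\pm1,0)^T$ and $a_{3,4}=(0,1,\pm1)^T$. Then $x^*=0$ has the positive multiplier $\frac12(1,3,1,1)^T$, and $x(s)$ lies on the first coordinate axis. At $x=x(s)+(0,0,s^2)^T$ the third row of (3.1) reads $(0,2,3)(\tilde x-x(s))=s^2$. Again the new error is not $O(s^3)$.
- *Lipschitz Hessian.* For $f(x)=x^2/2+|x|^{5/2}$ and $g_1(x)=x-1$ we have $x(s)=0$ and $\tilde x\sim\frac54x^{3/2}$ as $x\to0+$. □

## 4 Path-following with one Newton step per level

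The method of [1] alternates between a Newton step and a reduction of the parameter.

**Path-following algorithm**

*Step 1:* Choose $\varepsilon,\rho,s_0>0$, $\nu\in(0,1)$ and $x_0\in B$ with $\|x_0-x(s_0)\|\le\rho s_0$. Put $k:=0$.

*Step 2:* Let $x_{k+1}$ be the solution $\tilde x$ of (3.1) for $x=x_k$ and $s=s_k$.

*Step 3:* Stop if $s_k\le\varepsilon$. Otherwise put $s_{k+1}:=\nu s_k$, increase $k$ by one and return to Step 2.

**Theorem 3** *Under the hypotheses of Theorem 2, let $\bar s,c_L,c_\rho,c_\delta$ be any constants for which Corollary 1 and the Euclidean estimate (3.2) hold. Suppose that $s_0\le\bar s$, $\rho\le c_\rho$ and*

$$\nu^{-1}\big(c_\delta\rho^2+c_L(1-\nu)\big)\le\rho.\tag{4.1}$$

*Then the algorithm stops at $k^*$, the least nonnegative integer not smaller than $\ln(\varepsilon/s_0)/\ln\nu$. All iterates lie in $B$, and*

$$\|x_k-x(s_k)\|\le\rho s_k,\qquad k=0,\dots,k^*.\tag{4.2}$$

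*Moreover, with a constant $c$ independent of $\varepsilon$,*

$$\|x_{k^*}-x^*\|\le(c_L+\rho)s_{k^*},\qquad|f(x_{k^*})-f(x^*)|\le c\,\varepsilon.\tag{4.3}$$

*In the barrier case, $f(x_{k^*})\ge f(x^*)$ as well.*

**Proof:** The value of $k^*$ follows from $s_k=\nu^ks_0$. Inequality (4.2) holds for $k=0$. If it holds for $k$, then $x_{k+1}\in B$ by (3.2), and

$$\|x_{k+1}-x(s_{k+1})\|\le\|x_{k+1}-x(s_k)\|+\|x(s_k)-x(s_{k+1})\|\le\big(c_\delta\rho^2+c_L(1-\nu)\big)s_k\le\rho s_{k+1}.$$

This proves (4.2). Corollary 1 with $t=0$ now gives the first bound in (4.3). The second follows because $s_{k^*}\le\varepsilon$ and $f$ is Lipschitz continuous on the ball of radius $(c_L+\rho)\bar s$ around $x^*$. In the barrier case $x_{k^*}\in B=G^0$ is feasible, so $f(x_{k^*})\ge f(x^*)$. ■

**Remark 2** Condition (4.1) says that $\nu\ge(c_L+c_\delta\rho^2)/(c_L+\rho)$. It can therefore be met with $\nu<1$ whenever $\rho<1/c_\delta$. □

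**Remark 3** Suppose that $\underline\delta\|d\|\le\|d\|_C\le\overline\delta\|d\|$ and that (3.2) holds in the norm $\|\cdot\|_C$ with a constant $c_\delta'$. Then, for small $c_\rho$, it holds in the Euclidean norm with $c_\delta=c_\delta'\,\overline\delta^{\,2}/\underline\delta$. With this value, (4.1) is the parameter rule (4.5) of [1]. □

**Remark 4** In [1, (4.7)] the inequality $f(x_{k^*})\ge f(x^*)$ is stated for the whole class, but it fails for penalties. Take $f(x)=(x-1)^2/2$, $g_1(x)=x$ and $\psi(r)=\max\{0,r\}^2$. Then $x^*=0$, $y^*=1$ and $x(s)/s=\chi(y(s))\to1$. For $\rho<1/2$ and small $s_0$, (4.2) places $x_{k^*}$ in $(0,2)$, where $f<f(x^*)$. This is why (4.3) contains an absolute value. □
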